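# The local extremum principle with multipliers on the active sets: a smooth counterexample and the quasianalytic threshold

Claude

*Autonomous unpublished manuscript*

We study optimal control problems with mixed constraints that are assumed uniformly regular only at the instants at which they are active. We ask on which subintervals the local extremum principle holds with an absolutely continuous adjoint function and multipliers vanishing off the active sets. In every non-quasianalytic Denjoy–Carleman class we construct a problem whose only inequality constraint is never active along the unique optimal process, and yet the principle fails on every subinterval. In every quasianalytic class, for a definable convex control set, the principle holds near each point of a dense open set of times. For polynomial data this set can have arbitrarily small measure.

## Introduction

In [9] a local extremum principle is stated for a problem with mixed constraints $g=0$, $h_i\le 0$ and a constraint $u(t)\in M$. Its adjoint function is absolutely continuous, and the multiplier of $h_i\le0$ is concentrated on the set $R_i$ of instants at which $h_i=0$. In particular, a constraint with empty $R_i$ could be deleted.

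In this generality the statement needs correction. The Dubovitskii–Milyutin principle, as presented in [5], and the principle of [2] allow an adjoint function of bounded variation. They replace $R_i$ by a set defined through the closure in measure of the process, or by the sets $\{h_i>-\delta\}$. An absolutely continuous adjoint function is obtained when the constraints are regular in a neighbourhood of the process [4].

Examples in [1], [2] and [5] show that singular multipliers do occur. In the examples known to us they sit at isolated instants, or on arcs along which the constraint is active. This leaves open whether the form of the principle given in [9] is valid away from a small set of times.

We answer this question for processes that are uniformly regular on the exact active sets. This assumption is void if there are no equalities and no inequality is ever active.

* In every non-quasianalytic class, for instance in every Gevrey class of order greater than one, the principle can fail on every subinterval. The optimal process is unique and the constraint is never active (Theorem 1).
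* In every quasianalytic class, for instance for analytic data, the principle holds locally on a dense open set, provided that $M$ is definable (Theorem 3). The optimal control need only be bounded and measurable. The multipliers on different intervals need not fit together.
* Polynomial examples show that the dense open set can have arbitrarily small measure, and that neither the definability of $M$ nor the regularity can be omitted (Theorem 2).

The closest result of this type is Sussmann's theorem [12] for analytic systems with a scalar input entering linearly. It says that a measurable control can be replaced by one that is analytic on a dense open set, and that this fails for smooth systems. Our induction by adjoint lifts is modelled on that work, and it uses a variant of the ideal of [13]. Here the new control must also be uniformly close to the given one and must respect a state-dependent constraint set that is not closed. The device of prescribing a control by a smooth function vanishing on its trajectory comes from [8] and [12].

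## 1. Fundamental definitions

Intervals have positive length. The sets $R^0$ and $(0,1)^0$ are points, and the empty set has dimension $-\infty$.

DEFINITION 1. Let $m=(m_j)$ be a nondecreasing, logarithmically convex sequence with $m_0=1$. A smooth function $F$ belongs to the class $C\{m\}$ if on each compact set $|\partial^\alpha F|\le C^{|\alpha|+1}|\alpha|!\,m_{|\alpha|}$ for some $C$. The class is *quasianalytic* if
$$\sum_{j\ge1}\frac{m_{j-1}}{j\,m_j}=\infty .$$
The sequence $m_j=1$ gives the analytic functions. For $F$ defined on $R^d$ we put
$$\|F\|=\sup_{\alpha,w}\frac{|\partial^\alpha F(w)|}{|\alpha|!\,m_{|\alpha|}} .$$

LEMMA 1. *Let $C\{m\}$ be non-quasianalytic.*

1° *For a compact subset $K$ of an open set $O$ there is a cutoff function $0\le\chi\le1$ of finite norm, supported in $O$ and equal to $1$ near $K$.*

2° *Every closed set is the zero set of a nonnegative function of finite norm.*

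3° *The function $F(s)G(t)$ of two variables has norm at most $\|F\|\,\|G\|$.*

Proof. Let $(d_j)$ be positive and nonincreasing, with sum less than the distance from $K$ to the complement of $O$. By [7, Theorem 1.4.2] there is a cutoff function with $|\partial^\alpha\chi|\le C^{|\alpha|}/(d_1\cdots d_{|\alpha|})$, where $C$ depends only on the dimension. Take $d_j=Cm_{j-1}/(jm_j)$ for $j\ge j_0$ and $d_j=d_{j_0}$ for $j<j_0$, with $j_0$ large. This gives 1°. Sums of cutoff functions with small positive coefficients give 2°. The inequality $m_im_j\le m_{i+j}$ gives 3°. ∎

For the rest of this section $C\{m\}$ is quasianalytic.

DEFINITION 2. A function is *of class* $\mathcal C$ if near each point it belongs to the class of one of the shifted sequences $(m_{j+q}/m_q)_j$. A set is *definable* if it is obtained by Boolean operations, products and projections from semialgebraic sets and graphs of such functions restricted to compact boxes.

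We use the following known facts.

(F1) The class $\mathcal C$ contains the analytic functions. It is closed under composition, differentiation and taking implicit functions. A function of class $\mathcal C$ on a connected open set vanishes identically if its zero set has an interior point [10].

(F2) The definable sets form an o-minimal structure [10]. Hence a definable subset of $R^d$ with empty interior has dimension less than $d$, and definable maps do not raise dimension. A smooth definable map sends the points where its rank is less than $e$ onto a set of dimension less than $e$. Definable surjections have definable, hence Borel, sections. For these consequences see [6].

(F3) Every bounded definable set $S$ is a finite union of sets $\theta((0,1)^e)$, where $e\le\dim S$ and $\theta$ is of class $\mathcal C$ near $[0,1]^e$. See [10] and [11, §§4–5], and [3, Theorems 0.1 and 0.2] for the analytic case.

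DEFINITION 3. A curve in $R^d$ is *generic* if no definable set of dimension less than $d$ contains its restriction to a subinterval.

LEMMA 2. *Let $z^0$ be a Lipschitz curve in an open set $O\subset R^d$. There are an open ball $Z\subset R^e$, an embedding $\iota$ of class $\mathcal C$ of a neighbourhood of $\bar Z$ into $O$, and a generic Lipschitz curve $\zeta^0$ in $Z$ such that $z^0=\iota(\zeta^0)$ on some subinterval.*

We call $\iota$ a *carrier* of $z^0$, and we write $\iota^+=(\iota'^*\iota')^{-1}\iota'^*$ for the left inverse of $\iota'$.

Proof. Among the bounded definable sets containing an arc of $z^0$ choose one, $S$, of least dimension $e$. Apply (F3) to it. Let $\Sigma$ be the union of the images of the closed cubes of dimension less than $e$, of the boundaries of the other cubes, and of their points where $\operatorname{rank}\theta'<e$. This set is compact, definable and of dimension less than $e$. By the choice of $e$, some arc of $z^0$ in $S$ avoids $\Sigma$.

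That arc is covered by countably many sets $\theta(B)$, where $B$ is a closed ball inside an open ball $Z$ and $\theta$ embeds a neighbourhood of $\bar Z$ into $O$. By Baire's theorem one of these sets contains a subarc. Its preimage $\zeta^0$ is Lipschitz, and it is generic because $e$ is least. ∎

LEMMA 3. *Let $S\subset R^d\times R^r$ be bounded and definable. There is a compact definable set $\Sigma\subset R^d$ with $\dim\Sigma<d$ and the following property. Each $z_*\notin\Sigma$ is the centre of a ball $Z$ such that*
$$\{u:(z,u)\in S\}=\bigcup_\sigma G_\sigma\big(z,(0,1)^{e_\sigma}\big)\qquad (z\in Z).$$
*Here the union is finite, $e_\sigma\le\dim S-d$, and $G_\sigma$ is of class $\mathcal C$ near $\bar Z\times[0,1]^{e_\sigma}$.*

Proof. By (F3) we may take $S=\theta((0,1)^e)$ with $\theta=(\alpha,\beta)$. Let $\Sigma$ be the set of critical values of the restrictions of $\alpha$ to the closed faces of the cube, including the cube itself.

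Let $z_*\notin\Sigma$, and let $w\in[0,1]^e$ satisfy $\alpha(w)=z_*$. Among the coordinates of $w$ lying strictly between $0$ and $1$ there are $d$ for which the equation $\alpha=z$ can be solved, in terms of $z$ and the other $e-d$ coordinates $v$. So, in a neighbourhood of $w$, the solutions lying in the open cube form a graph over an open box of values of $v$. This box does not depend on $z$ near $z_*$.

Finitely many such neighbourhoods cover $\alpha^{-1}(z_*)\cap[0,1]^e$. They also cover $\alpha^{-1}(z)\cap[0,1]^e$ for $z$ near $z_*$. Compose the graphs with $\beta$ and rescale the boxes. ∎

## 2. Problem formulation and basic assumptions

Problem P consists in minimizing
$$I(x,u)=\int_0^1f^0(x,u,t)\,dt \tag{1}$$
over absolutely continuous $x:[0,1]\to R^n$ and $u\in L^r_\infty(0,1)$ satisfying
$$\dot x=f(x,u,t),\qquad x(0)=0,\qquad x(1)=x^1, \tag{2}$$
$$g(x,u,t)=0,\qquad h_i(x,u,t)\le0\quad(i=1,\dots,l),\qquad u\in M \tag{3}$$
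almost everywhere. The data $f^0,f,g,h_i$ are smooth, $g$ has $k\ge 0$ components, and $M$ is closed and convex. A *weak local minimum* is a local minimum in the norm $\|x\|_C+\|u\|_\infty$. By $N_M(u)$ we denote the outward normal cone.

DEFINITION 4. A point $(x,u,t)$ satisfying (3) is *$\kappa$-regular* if
$$\Big|g_u^*\nu+\sum_i p_ih_{iu}+\zeta\Big|\ge\kappa\,(|\nu|+|p|) \tag{4}$$
for all $\nu\in R^k$, all $\zeta\in N_M(u)$ and all $p\ge0$ with $p_ih_i(x,u,t)=0$. A process is *regular* if for some $\kappa>0$ the point $(x^0(t),u^0(t),t)$ is $\kappa$-regular for almost every $t$.

Nothing is required of $h_i$ at the instants where it is negative, however close to zero.

DEFINITION 5. Put $H=\lambda_0f^0+\varphi f+\nu g+\sum p_ih_i$. The *local extremum principle holds on an interval $J$* if there are $\lambda_0\ge0$, an absolutely continuous $\varphi$ and integrable $\nu,p$ on $J$, not all zero, such that along the process
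$$\dot\varphi=-H_x,\qquad -H_u\in N_M(u^0),\qquad p_ih_i=0\qquad\text{a.e. in }J. \tag{5}$$
By $\Omega$ we denote the union of the open intervals $J\subset(0,1)$ on which the principle holds.

REMARK 1. For $J=[0,1]$ and $M=R^r$, (5) is the conclusion of [9, Remark 2], up to the sign of $\nu$. A regular process satisfies the closed image assumption of [9]. Indeed, $g_u$ is then uniformly onto. So the linearizations of the differential equation and of $g$ are jointly onto, and adding the endpoint condition gives an image of finite codimension.

The next lemma is the smooth case of the results of [4, §4].

LEMMA 4. *Let $(x,u)$ be a weak local minimum of a problem of the form (1)–(3) on a compact interval $J$, with both ends fixed. Suppose there are $\kappa,\varepsilon>0$ such that, for almost every $t$, all points $(x',u',t)$ satisfying (3) and $|x'-x(t)|+|u'-u(t)|\le\varepsilon$ are $\kappa$-regular. Then (5) holds on $J$ with $p\ge0$ and $(\lambda_0,\varphi)\ne0$.*

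## 3. Examples in which the principle fails

Fix a non-quasianalytic class $C\{m\}$.

Choose pairwise disjoint, compact, nowhere dense sets $K_1,K_2,\dots\subset[0,1]$ of positive measure with two properties. Their union has full measure, and every subinterval of $[0,1]$ contains one set of odd and one of even index. They can be chosen three at a time. Two are placed in the next interval with rational ends, and the third takes up half of the remaining measure.

Put $s_j=2^{-j}$. By Lemma 1 there are:

* cutoff functions $\chi_j$ with pairwise disjoint supports, such that $\chi_j=1$ on an open interval $O_j\ni s_j$;
* cutoff functions $\tilde\chi_j$ supported in $O_j$ and equal to $1$ near $s_j$;
* functions $\psi_j\ge0$ with zero set $K_j$ and $\|\chi_j\|\,\|\psi_j\|\le2^{-j}$.

For $i\ne j$ and $N\ge2$ define the following numbers, with $t$ ranging over $[0,1]$:
$$a_{ij}=\min\{\psi_i(t):\operatorname{dist}(t,K_i)\ge\tfrac13\operatorname{dist}(K_i,K_j)\},$$
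$$\delta_N=\tfrac13\min_{i<j\le N}\operatorname{dist}(K_i,K_j),\qquad
\beta_N=\min\{\psi_i(t):i\le N,\ \operatorname{dist}(t,K_i)\ge\delta_N\}.$$
Let $\alpha_N$ be the least integral of $\min_{i\le N}\psi_i$ over a subinterval of $[0,1]$ of length $\delta_N$. All these numbers are positive. For $\alpha_N$ this is because $K_1\cup\dots\cup K_N$ is nowhere dense.

Choose positive $\varepsilon_N\le1/16$ and $\rho_N$ with $\varepsilon_N\|\chi_N\|\le2^{-N}$ and $\rho_N\|\tilde\chi_N\|\le2^{-N}$. For $N\ge2$ require also
$$\varepsilon_N^2\le a_{ij}\quad(i\ne j,\ \ i,j\le N),\qquad 4\rho_N\le\beta_N,\qquad16\rho_N\le\alpha_N. \tag{6}$$
The functions
$$b=\sum_{j\text{ odd}}\varepsilon_j\chi_j,\qquad c=\sum_{j\text{ even}}\varepsilon_j\chi_j,\qquad\rho=\sum_j\rho_j\tilde\chi_j,\qquad\psi(s,t)=\sum_j\chi_j(s)\psi_j(t)$$
are nonnegative and have norm at most $1$.

In the problem below, the control value $s\in O_j$ lets the state descend to $-\rho_j$, and it costs nothing on $K_j$. For odd $j$ the state can be moved, and for even $j$ a negative state is rewarded. The next lemma shows that the reward never pays for the descent.

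LEMMA 5. *Let $x$ be a real Lipschitz function on $[0,1]$ with $x(0)=0$. Let $v,s$ be bounded and measurable, with $x\ge-\rho(s)$ almost everywhere. Put $x^-=\max(-x,0)$. Then*
$$\int_0^1c(s)\,x^-\,dt\le\tfrac34Q,\qquad\text{where}\quad Q=\int_0^1\big(\psi(s,t)+v^2+|\dot x-b(s)v|\big)\,dt .$$

Proof. Let $G$ be the essential supremum of $c(s)x^--\psi(s,t)/2$. The left-hand side is at most $Q/2+G$. So we may assume $G>0$, and it suffices to prove $G\le Q/4$.

Choose $t_*$ at which $x\ge-\rho(s)$ and $c(s)x^--\psi/2>G/2$. Put $d=-x(t_*)>0$. Then $s(t_*)\in O_j$ for an even $j$, and
$$d\le\rho_j,\qquad G<2\varepsilon_jd,\qquad\psi_j(t_*)<2d .$$
It therefore suffices to prove $Q\ge8\varepsilon_jd$.

Let $N$ be the largest index with $\rho_N\ge d/2$, so that $N\ge j\ge2$. By (6), $\psi_j(t_*)<4\rho_N\le\beta_N$. Hence $\operatorname{dist}(t_*,K_j)<\delta_N$.

Let $t_1$ be the last instant before $t_*$ at which $x=-d/2$. Almost everywhere in $[t_1,t_*]$ we have $\rho(s)\ge d/2$. So $s(t)\in O_i$ and $\psi(s(t),t)=\psi_i(t)$ for some $i\le N$ depending on $t$.

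If $t_*-t_1\ge\delta_N$, then $Q\ge\alpha_N\ge16\rho_N\ge8d$, as required.

Suppose that $t_*-t_1<\delta_N$. Every $t\in[t_1,t_*]$ is then within $2\delta_N$ of $K_j$. For odd $i\le N$ this gives $\operatorname{dist}(t,K_i)\ge\frac13\operatorname{dist}(K_i,K_j)$, and so $\psi_i(t)\ge a_{ij}$. By (6) and the bound $1/16$, we have $16\varepsilon_i\varepsilon_j\le\sqrt{a_{ij}}$. Hence, when $s(t)\in O_i$ with $i$ odd,
$$\psi+v^2\ge2\sqrt{a_{ij}}\,|v|\ge16\varepsilon_j|b(s)v| .$$
When $i$ is even, $b(s)=0$ and $\psi+v^2\ge16\varepsilon_j|b(s)v|$ holds trivially. Since $16\varepsilon_j\le1$, the integrand of $Q$ is at least $16\varepsilon_j|\dot x|$ almost everywhere in $[t_1,t_*]$. Thus $Q\ge8\varepsilon_jd$. ∎

Define $s^0(t)=s_j$ on $K_j$, and $s^0(t)=s_1$ on the remaining null set.

THEOREM 1. *If $C\{m\}$ is not quasianalytic, there is a problem P with data in $C\{m\}$, $n=r=2$, $k=0$, $l=1$ and $M=R^2$ such that*

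1° *it has exactly one optimal process $(x^0,u^0)$;*

2° *$h(x^0(t),u^0(t),t)<0$ for every $t\in[0,1]$, so the process is regular, and $h_x\ne0$ everywhere;*

3° *the local extremum principle holds on no subinterval of $[0,1]$.*

Proof. Put $\sigma(t)=\int_0^ts^0\,d\tau$. By Lemma 1 there is $\Psi\ge0$ of finite norm whose zero set is $\{(\sigma(t),t):0\le t\le 1\}$. Consider the problem
$$\int_0^1\big(c(u_2)x_1+\psi(u_2,t)+u_1^2+\Psi(x_2,t)\big)\,dt\to\min,$$
$$\dot x_1=b(u_2)u_1,\qquad\dot x_2=u_2,\qquad h=-x_1-\rho(u_2)\le0,$$
with $x(0)=0$ and $x(1)=(0,\sigma(1))$. The process $x^0=(0,\sigma)$, $u^0=(0,s^0)$ has cost zero. Along it $h$ takes only the values $-\rho_j$, which gives 2°.

For any admissible process, Lemma 5 with $x=x_1$, $v=u_1$, $s=u_2$ gives
$$I\ge\tfrac14Q+\int_0^1\Psi(x_2,t)\,dt\ge0 .$$
The value $I=0$ forces $u_1=0$ and $x_2=\sigma$. This proves 1°.

Suppose that (5) holds on $J$. Then $p=0$. The functions $b,c,\psi$ do not depend on $s$ near $s_j$, so
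$$0=H_{u_1}=\varphi_1b(s^0),\qquad0=H_{u_2}=\varphi_2,\qquad\dot\varphi_1=-\lambda_0c(s^0)$$
almost everywhere in $J$. Every subinterval contains a set $K_j$ of odd index, so the first equation and continuity give $\varphi_1\equiv0$. Since $J$ contains a set of even index, the third equation gives $\lambda_0=0$. All the multipliers vanish. ∎

REMARK 2. The missing multiplier can be exhibited. Cut $[0,1]$ into $N$ equal intervals. In each of them, spread the mass of $c(s^0)\,dt$ uniformly over one set $K_j$ with $j>N$. Let $\gamma$ be a weak* cluster point of these densities in $L_\infty^*$.

Then $\gamma\ge0$ vanishes on each $K_j$, so it is purely finitely additive. Nevertheless
$$\int\bar x\,d\gamma=\int c(s^0)\,\bar x\,dt\qquad\text{for every continuous }\bar x .$$
With $\lambda_0=1$ and the other multipliers zero, $\gamma$ solves the Euler equation (31) of [9]. Thus a singular functional on $L_\infty$ can have a nonzero absolutely continuous restriction to the space of trajectories. This is the possibility that the proof in [9] discards after its equation (33).

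THEOREM 2. *Each of the following occurs for an optimal process of a problem P with polynomial $f^0,f,g,h$ and $n=l=1$.*

1° *The set $M$ is closed and convex with nonempty interior, the process is regular, the inequality is never active, and $\Omega=\emptyset$.*

2° *We have $M=R^3$ and $k=0$, the inequality is never active, and $\Omega=[0,1]\setminus K$. Here $K\subset[0,1]$ is any prescribed compact nowhere dense set that contains $0$ and $1$ and has positive measure in every open interval meeting it.*

3° *We have $M=R^3$, $k=0$ and $h_x=-1$, the process is not regular, and $\Omega=\emptyset$.*

Proof. 1°. For $q=(q_1,q_2)$ let $F_1,\dots,F_4$ be the functions $b(q_1)$, $c(q_1)$, $\rho(q_1)$, $\psi(q_1,q_2)$. Their second derivatives are bounded, so all the functions $\Lambda|q|^2\pm F_a$ are convex for some $\Lambda$. Take $u=(v,q,w^+,w^-)\in R^{11}$ and
$$M=\{u:\ |v|\le1,\ \ w_a^\pm\ge\Lambda|q|^2\pm F_a(q),\ \ a=1,\dots,4\}.$$
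The polynomials $F_a^+=w_a^+-\Lambda|q|^2$ and $F_a^-=\Lambda|q|^2-w_a^-$ satisfy $F_a^-\le F_a(q)\le F_a^+$ on $M$. Put $x^1=0$ and
$$f^0=F_2^+x+F_4^++v^2+(F_1^+-F_1^-)+(F_2^+-F_2^-),$$
$$f=F_1^+v,\qquad g=q_2-t,\qquad h=-x-F_3^- .$$

An admissible process satisfies $x\ge-\rho(q_1)\ge-1$ and $|\dot x-b(q_1)v|\le F_1^+-F_1^-$. Hence
$$f^0\ge c(q_1)x+\psi(q_1,t)+v^2+|\dot x-b(q_1)v|,$$
and $I\ge0$ by Lemma 5. So the process with $x=v=0$, $q=(s^0(t),t)$ and $F_a^\pm=F_a(q)$ is optimal. Along it $h<0$.

The equations $F_a^\pm=F_a(q)$, with $|v|<1$, define a smooth surface $u(v,q)$ in $M$ that contains every $u^0(t)$. The cone $N_M(u^0(t))$ is orthogonal to this surface. The tangent vector $\partial u/\partial q_2$ is bounded along the process, and $g_u\,\partial u/\partial q_2=1$. This gives (4).

If (5) holds on $J$, then $p=0$ and $H_u$ is orthogonal to the surface. Differentiating in $v$ gives $\varphi\, b(s^0)=0$. Differentiating in $q_2$ gives $\nu=0$, because $\psi_j'=0$ on $K_j$. Also $\dot\varphi=-\lambda_0c(s^0)$. As in Theorem 1, $\varphi=0$ and $\lambda_0=0$.

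2°. Consider the problem
$$\int_0^1xu_3^2\,dt\to\min,\qquad\dot x=u_1^2u_2,\qquad h=-x-u_2u_3^2\le0,\qquad x(0)=x(1)=0. \tag{7}$$
Wherever $x<0$, the constraint gives $u_2>0$ and hence $\dot x\ge0$. So $x\ge0$ for every admissible process, and every process of cost zero is optimal.

Take $x^0(t)=\operatorname{dist}(t,K)$. Put $u^0=(0,1,1)$ on $K$ and $u^0=(1,\pm1,0)$ off $K$, with the sign of $\dot x^0$. The cost is zero, and $h<0$ for every $t$.

On each gap of $K$, (5) holds with $\lambda_0=1$ and $\varphi=p=0$. Suppose it holds on an open interval meeting $K$. Then $p=0$, and $H_{u_2}=0$ gives $\varphi=0$ almost everywhere off $K$. Hence $\varphi\equiv0$. On $K$ the adjoint equation reads $\dot\varphi=-\lambda_0$, so $\lambda_0=0$.

3°. In (7) take $x^0=0$. Put $u^0=(1,0,0)$ on the sets $K_j$ of odd index, where $h=h_u=0$, and $u^0=(0,1,1)$ elsewhere. If (5) holds on an interval, then $H_{u_2}=0$ on the sets of odd index gives $\varphi\equiv0$. On the sets of even index $p=0$, so the adjoint equation gives $\lambda_0=0$. It then gives $p=0$ almost everywhere. ∎

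Every closed nowhere dense subset of $[0,1]$ lies in a set $K$ as in 2°: add the points $0,1$ and span each gap by a suitable Cantor set. The measure of $K$ can be arbitrarily close to $1$.

## 4. The local extremum principle on a dense open set

From now on $C\{m\}$ is quasianalytic.

It is not enough to shrink the interval and apply Lemma 4. For example, take $f^0=f=0$, $h=-x-u^2$, $x^0=0$ and $u^0=s^0$. The constraint is never active, yet in every interval the process comes arbitrarily close to a point where $h=h_u=0$. We shall therefore move the process away from such points without changing its ends or its cost.

LEMMA 6. *Let $\hat f:R^N\times R^r\to R^N$ be of class $\mathcal C$, and let $W\subset R^N\times R^r$ be bounded and definable. Let $(y^0,u^0)$ solve $\dot y=\hat f(y,u)$ on an interval $J_0$, with values in $W$ almost everywhere. Then there are a subinterval $[t_0,t_1]$ and solutions $(y^j,u^j)$, $j\ge1$, on it such that*

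1° *$y^j(t_0)=y^0(t_0)$ and $y^j(t_1)=y^0(t_1)$;*

2° *$(y^j,u^j)\to(y^0,u^0)$ in $L_\infty$;*

3° *each $(y^j,u^j)$ takes its values, almost everywhere, in a compact subset of $W$.*

Proof. **Step 1. Models.** A *model* on a subinterval $J\subset J_0$ consists of:

* an open ball $Z\subset R^d$ and a map $\pi$ of class $\mathcal C$ near $\bar Z$;
* finitely many cubes $V_i=(0,1)^{e_i}$ with $e_i\le r$, and maps $F_i,U_i$ of class $\mathcal C$ near $\bar Z\times\bar V_i$;
* a Lipschitz curve $z^0:J\to Z$, a partition of $J$ up to a null set into measurable sets $E_i$, and a measurable function $v^0$ with $v^0(t)\in V_i$ on $E_i$.

On $Z\times V_i$ we require
$$(\pi(z),U_i(z,v))\in W,\qquad\pi'(z)F_i(z,v)=\hat f(\pi(z),U_i(z,v)). \tag{8}$$
Almost everywhere on $E_i$ we require
$$\dot z^0=F_i(z^0,v^0),\qquad y^0=\pi(z^0),\qquad u^0=U_i(z^0,v^0).$$

To see that a model exists, let $\iota$ be a carrier of $y^0$, with $y^0=\iota(\zeta^0)$. The bounded definable set
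$$S=\{(\zeta,u):(\iota(\zeta),u)\in W,\ \hat f(\iota(\zeta),u)\in\operatorname{Im}\iota'(\zeta)\}$$
contains $(\zeta^0(t),u^0(t))$ for almost every $t$ in the subinterval. Apply Lemma 3 to it. Since $\zeta^0$ is generic, some $\zeta^0(t_*)$ lies outside $\Sigma$. Near this point take $\pi=\iota$, $U_i=G_i$ and $F_i=\iota^+\hat f(\iota,G_i)$. The sets $E_i$ and the function $v^0$ come from a Borel section.

The *type* of a model is $(n_r,\dots,n_0)$, where $n_e$ is the number of its cubes of dimension $e$. Types are well ordered lexicographically. We call a model *minimal* if its type is least among the models on all subintervals of $J_0$.

**Step 2. A property of minimal models.** Consider a minimal model, and let $\iota:Z'\to Z$ be a carrier of $z^0$, with $z^0=\iota(\zeta^0)$. Let $\Theta_i$ be maps of class $\mathcal C$ near $\bar Z\times\bar V_i$ with $\Theta_i(z^0,v^0)=0$ almost everywhere on $E_i$. We claim that
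$$\Theta_i(\iota(\zeta),v)=0,\qquad F_i(\iota(\zeta),v)\in\operatorname{Im}\iota'(\zeta)\qquad\text{for all }i,\ \zeta\in Z',\ v\in V_i. \tag{9}$$

Let $S_i\subset Z'\times V_i$ be the set where both relations hold. It contains $(\zeta^0,v^0)$ at almost every instant of $E_i$ at which $\zeta^0$ is defined. It is the zero set of the map formed by $\Theta_i(\iota,v)$ and $(\mathrm{Id}-\iota'\iota^+)F_i(\iota,v)$. By (F1) and (F2), either $S_i=Z'\times V_i$ or $\dim S_i<\dim Z'+e_i$.

Apply Lemma 3 to all the sets $S_i$ of the second kind. As $\zeta^0$ is generic, there is a smaller ball containing an arc of $\zeta^0$ over which their fibres are parametrized by maps $v=G_{i\sigma}(\zeta,v')$. These are defined on finitely many cubes of dimension less than $e_i$.

Substitute $z=\iota(\zeta)$ and these maps into the model. Keep the other cubes, and replace $F_i$ by $\iota^+F_i$. With a measurable choice of $\sigma$ and $v'$, this gives a model on a subinterval. If any $S_i$ were of the second kind, its type would be smaller. This proves (9).

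Taking $\Theta_i=0$, the same substitution gives a minimal model whose curve $z^0$ is generic. We fix such a model.

**Step 3. An invariant foliation.** Let $\mathcal X$ be the family of all vector fields $F_i(\cdot,v)$ with $v\in V_i$. Let $\mathcal I$ be the linear span of the differences $F_i(\cdot,v)-F_i(\cdot,v')$, with the same $i$ in both terms, and of their iterated brackets with fields from $\mathcal X$. By the Jacobi identity, $\mathcal I$ is an ideal in the Lie algebra generated by $\mathcal X$.

Put $\Delta(z)=\{Y(z):Y\in\mathcal I\}$, and let $q$ be the greatest dimension of $\Delta(z)$ on $Z$. If $q>0$, some minor of order $q$ formed from fields in $\mathcal I$ is not identically zero. Its zero set is definable and has dimension less than $d$. Since $z^0$ is generic, $\Delta$ has constant rank $q$ near some point of this curve.

By the Frobenius theorem, there are smooth coordinates $(\xi,\eta)\in R^q\times R^{d-q}$ near that point, ranging over a box, in which $\Delta$ is spanned by the fields $\partial/\partial\xi$. Restrict time to an interval $J=[t_0,t_1]$ on which $z^0$ stays in this box.

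The $\eta$-component of $F_i$ does not depend on $v$, because the differences lie in $\Delta$. It does not depend on $\xi$, because $[\mathcal X,\mathcal I]\subset\mathcal I$.

Keep the partition $(E_i)$ fixed. For $v$ close to $v^0$ in $L_\infty$, solve
$$\dot z=F_i(z,v)\ \text{ on }E_i\cap J,\qquad z(t_0)=z^0(t_0).$$
Let $\Xi(v)$ be the $\xi$-component of $z(t_1)$. This is a $C^1$ map near $v^0$. If $v$ takes its values in the cubes, the $\eta$-component of $z$ is that of $z^0$. For such $v$,
$$z(t_1)=z^0(t_1)\quad\Longleftrightarrow\quad\Xi(v)=\Xi(v^0). \tag{10}$$

**Step 4. The derivative $\Xi'(v^0)$ is onto $R^q$.** Suppose it is not. Then the adjoint equation $\dot\mu=-\mu\,\partial_zF_i(z^0,v^0)$ has a solution $\mu^0$ such that $\mu^0(t_1)$ does not vanish on $\Delta(z^0(t_1))$ and
$$\mu^0\,\partial_vF_i(z^0,v^0)=0\qquad\text{a.e. on }E_i\cap J.$$
By Step 3 the linearized flow preserves $\Delta$. Hence $\mu^0(t)$ does not vanish on $\Delta(z^0(t))$ for any $t\in J$.

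Take $(z,\mu)$ as a new state, with the curve $(z^0,\mu^0)$ and the fields
$$\tilde F_i=(F_i,\ -\mu\,\partial_zF_i).$$
Let $\pi$ and $U_i$ ignore $\mu$. On a small ball and a subinterval this is again a model. It has the same type, so it is minimal.

Apply (9) to it with $\Theta_i=\mu\,\partial_vF_i$. We obtain a submanifold $\Gamma$ containing an arc of $(z^0,\mu^0)$. All the fields $\tilde F_i(\cdot,v)$ are tangent to $\Gamma$, and $\mu\,\partial_vF_i(z,v)=0$ on $\Gamma$ for all $v\in V_i$.

The cubes are connected, so $\mu Y(z)=0$ on $\Gamma$ for each of the differences $Y$ generating $\mathcal I$. If $\mu Y(z)$ vanishes on $\Gamma$, then so does its derivative along $\tilde F_i(\cdot,v)$. That derivative equals $\mu\,[F_i(\cdot,v),Y](z)$. By induction, $\mu$ vanishes on $\Delta(z)$ at every point of $\Gamma$. This is a contradiction.

**Step 5. The approximation.** The derivative $\Xi'(v^0)$ is an integral operator with bounded kernel. So we can choose variations $\bar v_1,\dots,\bar v_q$ whose images form a basis of $R^q$ and which vanish outside
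$$T=\bigcup_i\{t\in E_i\cap J:v^0(t)\in[2\delta_0,1-2\delta_0]^{e_i}\}$$
for some $\delta_0>0$.

For $0<\delta\le\delta_0$, let $v^\delta(t)$ be the point of $[\delta,1-\delta]^{e_i}$ nearest to $v^0(t)$, where $t\in E_i$. Then $v^\delta=v^0$ on $T$, and $v^\delta\to v^0$ uniformly as $\delta\to0$. The implicit function theorem gives numbers $\tau_s(\delta)\to0$ such that
$$\Xi\Big(v^\delta+\sum_s\tau_s(\delta)\bar v_s\Big)=\Xi(v^0).$$

For small $\delta$ this control takes its values in the compact cubes $[\delta,1-\delta]^{e_i}$. Its trajectory stays in a compact subset of $Z$, and by (10) it has the same ends as $z^0$. Apply $\pi$ and $U_i$. By (8) we obtain solutions satisfying 1° and 3°, and 2° holds as $\delta\to0$. ∎

THEOREM 3 (*The local extremum principle*). *Suppose that*

1° *the data of problem P belong to a quasianalytic class $C\{m\}$;*

2° *the intersection of $M$ with each ball is definable, for example $M$ is semialgebraic;*

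3° *$(x^0,u^0)$ is a regular weak local minimum.*

*Then every subinterval of $[0,1]$ contains an interval on which (5) holds with $(\lambda_0,\varphi)\ne0$, $\varphi$ Lipschitz, $\nu$ and $p$ bounded, and $p\ge0$. In particular, $\Omega$ is dense.*

Proof. Adjoin the accumulated cost and the time to the state. Thus $y=(x_0,x,t)$ and $\hat f=(f^0,f,1)$. Take $\kappa$ from Definition 4. Let $W$ consist of the points $(y,u)$ of a large ball for which $(x,u,t)$ is $\kappa$-regular. Conditions (3) and (4) are first-order formulas in $M$, the data and their derivatives, so $W$ is definable.

Apply Lemma 6 in the given subinterval. We obtain an interval $J$ and processes $(x^j,u^j)$ on it. Extended by $(x^0,u^0)$ outside $J$, they are admissible, have the same cost as $(x^0,u^0)$, and converge to it uniformly. For large $j$ they are therefore weak local minima. So are their restrictions to $J$, for the problem with both ends fixed.

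Each $(x^j,u^j,t)$ stays in a compact set of $\kappa$-regular points. All points satisfying (3) in some neighbourhood of this set are $\kappa/2$-regular. Otherwise we could take a convergent sequence of such points with triples $(\nu,p,\zeta)$ violating (4) for $\kappa/2$, normalized by $|\nu|+|p|=1$. The vectors $\zeta$ would be bounded. The relations $p_ih_i=0$ and $\zeta\in N_M(u)$ pass to the limit, so (4) would fail at a point of the compact set.

Lemma 4 now gives multipliers $\lambda_0^j,\varphi^j,\nu^j$ and $p^j\ge0$ for $(x^j,u^j)$. Normalize them by $\lambda_0^j+\max_J|\varphi^j|=1$. Apply (4) with $\zeta=-H_u$ to get
$$\kappa\,(|\nu^j|+|p^j|)\le|\lambda_0^jf^0_u+f_u^*\varphi^j|\le C,$$
where $C$ does not depend on $j$. The derivatives $\dot\varphi^j$ are then uniformly bounded too.

Along a subsequence, $\lambda_0^j\to\lambda_0$, $\varphi^j\to\varphi$ uniformly, and $(\nu^j,p^j)\to(\nu,p)$ weak* in $L_\infty$. The data and their derivatives converge uniformly along the processes. Hence the adjoint equation, the relations $p_ih_i=0$ and $p\ge0$, and the normalization pass to the limit. So does the inequality $H_u\cdot(u-u^j(t))\ge0$, for each $u$ in a countable dense subset of $M$. This gives (5). ∎

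Theorems 1 and 3 together give the threshold.

COROLLARY. *For a class $C\{m\}$ the following are equivalent.*

1° *The class is quasianalytic.*

2° *In every problem P with data in $C\{m\}$ and $M=R^r$, every regular optimal process satisfies the local extremum principle on at least one subinterval.*

3° *In every such problem, $\Omega$ is dense for every regular weak local minimum.*

REMARK 3. By Theorem 2, neither definability of $M$ nor regularity can be removed from Theorem 3, even for polynomial data. In the single problem (7), the complement of $\Omega$ can contain any prescribed closed nowhere dense set, with the constraint never active. The optimal processes in Theorem 2, unlike the one in Theorem 1, are not unique.
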